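# Ternary Toeplitz Measurement Matrices Need Ω(min{N, K²}) Rows for the ℓp Restricted Isometry Property, 1 ≤ p < 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Toeplitz matrices with entries $0,\pm1$ have been proposed as inexpensive measurement matrices. This paper determines what the Toeplitz structure costs for the Restricted Isometry Property (RIP) of order $K$ in the $\ell_p$ norm. For fixed $1\le p<2$ and any fixed distortion $D>1$, an $M\times N$ Toeplitz matrix with these entries needs $M=\Omega(\min\{N,K^2\})$ rows, whereas unstructured matrices need only $K^p$ rows up to logarithms. An explicit binary Toeplitz matrix attains the bound when $N$ is polynomial in $K$. The quadratic bound also holds for arbitrary real entries at small distortion. For $p=1$, real entries and any fixed $D$, the bound $\Omega(\min\{N,K^{1+1/\lfloor D\rfloor}\})$ is proved. Finally, the RIP constant of the block matrices of Yue, Luo and Li is bounded below independently of their number of nonzero bands.

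**Keywords:** compressed sensing, Toeplitz matrix, sparse measurement matrix, RIP-p, lower bound

## 1 Introduction

Compressed sensing recovers a $K$-sparse signal of length $N$ from $M\ll N$ linear measurements [2]. The measurement matrix should have few rows, should be cheap to store and apply, and should keep measurement noise from being amplified. The RIP expresses the last requirement, in the norm in which the noise is measured.

Two economical families are well understood. Sparse binary matrices have the $\ell_1$ RIP with $O(K\log(N/K))$ rows and $O(\log(N/K))$ nonzero entries per column [3]. For $1<p<2$, the optimal values are $K^p$ and $K^{p-1}$ up to logarithms [4]. However, these random matrices have no shift structure. Random Toeplitz matrices have the $\ell_2$ RIP with $O(K\log^2K\log^2N)$ rows [5], but they are dense. Yue, Luo and Li [1] combine the two ideas in a sparse block Toeplitz matrix with entries $0,\pm1$. Their Gerschgorin analysis has a quadratic dependence on $K$, which [3] and [5] might suggest is removable.

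Known lower bounds do not settle this point. Those in [4, 6-9] apply to all matrices and make no use of shift structure. The Toeplitz bound in [10] concerns random Johnson-Lindenstrauss maps. Wide arrays of circulant permutation matrices with $W$ block rows have kernel vectors of weight at most $(W+1)!$ [11, 12], which is a weak restriction on $K$. To my knowledge, the best previous bounds for Toeplitz matrices with $p<2$ were the general ones.

This paper shows that for ternary Toeplitz matrices the quadratic dependence is necessary for every $1\le p<2$. It also shows that every sufficiently compressive Toeplitz RIP matrix has a column with $\Omega(K/D)$ nonzero entries. For $p=1$ and $N$ polynomial in $K$, this is exponentially more than unstructured matrices need. The main idea is that the generator of the matrix, multiplied by a slowly varying odd window, is almost a kernel vector.

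## 2 Design and Construction of the Matrices and Test Signals

**Definition 1:** An $M\times N$ real matrix $\mathbf T$ is *Toeplitz* if $T_{ij}=t(i-j)$ for $0\le i<M$ and $0\le j<N$. It is *ternary* if its entries are $0,\pm1$ up to a common factor. A *partial circulant* matrix consists of any $M$ distinct rows of an $N\times N$ circulant matrix. The *weight* of a column is its number of nonzero entries.

The generator $t$ is extended by zero outside $[1-N,M-1]$. Column $j$ lists its values on $[-j,M-1-j]$. Hence the nonzero values of $t$ on any $hM$ consecutive integers are covered by $h$ columns. This fact is used throughout.

Let $\mathbf A$ be an $m\times n$ matrix, let $\mathbf P$ be the cyclic shift of $\mathbb R^n$, and let $\omega:\mathbb Z\to\mathbb Z$. The matrices of [1] have the form

$$\mathbf\Phi=\big[\mathbf A\mathbf P^{\omega(i-j)}\big]_{0\le i<W,\ 0\le j<L}.\tag{1}$$

There $\mathbf A$ is a Toeplitz matrix with $H$ bands of random signs, and the shifts are random. Here $\mathbf A$ and $\omega$ are arbitrary.

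For an integer $\tau$ and a window $\varphi:\mathbb Z\to\mathbb R$, the *test signal* of $\mathbf T$ is

$$\mathbf x[\varphi]_j=\varphi(j+\tau)\,t(j+\tau),\qquad 0\le j<N.\tag{2}$$

The basic window has an integer center $u_0$ and an integer scale $\ell$:

$$\psi(u_0+v)=-\psi(u_0-v)=\max\{0,\min\{v/\ell,\ 1,\ 3-v/\ell\}\},\qquad v\ge0.\tag{3}$$

The matrix that attains the lower bounds adapts DeVore's polynomial matrices [13]. Concatenating polynomial codewords so that all windows are far apart is an idea also used in [14]. Fix $\nu\ge3$ and a prime $q>\nu$. List the polynomials

$$X^\nu+a_{\nu-2}X^{\nu-2}+\dots+a_1X$$

over $\mathbb F_q$ as $F_b$, $0\le b<q^{\nu-2}$. Put $y(v)=F_{\lfloor v/q\rfloor}(v)\in\{0,\dots,q-1\}$ and

$$\Gamma=\{qv+y(v):0\le v<q^{\nu-1}\}\subset[0,q^\nu).\tag{4}$$

The length-$q^2$ windows of the indicator of $\Gamma$ in $[0,q^\nu)$, listed from last to first, are the columns of a binary Toeplitz matrix $\mathbf T_{q,\nu}$. Its size is $q^2\times(q^\nu-q^2+1)$.

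## 3 RIP Conditions of Toeplitz Matrices

### 3.1 Proof Method Based on Odd Windows

**Definition 2:** Let $1\le p<\infty$, $1\le K\le N$ and $D\ge1$. A matrix $\mathbf T$ satisfies $\mathrm{RIP}_p(K,D)$ if, after multiplication by a positive scalar,

$$D^{-1}\|\mathbf x\|_p\le\|\mathbf{Tx}\|_p\le\|\mathbf x\|_p\tag{5}$$

for every $\mathbf x$ with at most $K$ nonzero entries.

The lower bound proofs use this scaling. Thus column norms lie in $[1/D,1]$. Also $K\le M$, because any $K$ columns are independent.

The first lemma is the main tool. It is a windowed version of the identity $f*g-g*f=0$, which underlies [11, 12].

**Lemma 1:** Let $\mathbf T$ be any Toeplitz matrix. Suppose that $\psi(\tau-u)=-\psi(u)$ for all $u$, and that $\psi$ is supported in $[\tau,\tau+N-M]$. Put $\varphi_\sigma(u)=\psi(u-\sigma)-\psi(u-\sigma-1)$. Then

$$\|\mathbf{Tx}[\psi]\|_p\le\frac12\sum_{\sigma=0}^{M-2}\|\mathbf{Tx}[\varphi_\sigma]\|_p.\tag{6}$$

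*Proof.* Each window $\varphi$ in (6) is supported in $[\tau,\tau+N-1]$, so

$$(\mathbf{Tx}[\varphi])_i=\sum_{u\in\mathbb Z}\varphi(u)\,t(u)\,t(i+\tau-u).$$

The substitution $u\mapsto i+\tau-u$ preserves the product of the two values of $t$ and turns $\psi(u)$ into $-\psi(u-i)$. Therefore

$$2(\mathbf{Tx}[\psi])_i=\sum_u[\psi(u)-\psi(u-i)]\,t(u)\,t(i+\tau-u)=\sum_{\sigma=0}^{i-1}(\mathbf{Tx}[\varphi_\sigma])_i.$$

Take absolute values, extend the sum to $\sigma\le M-2$, and apply Minkowski's inequality. ∎

The next lemma is a standard randomization argument; compare [4, 8, 9].

**Lemma 2:** Let any matrix $\mathbf T$ satisfy (5) with $1\le p<2$. Every $K$-sparse $\mathbf x$ satisfies

$$D^{-p}\|\mathbf x\|_p^p\le\sum_i\Big(\sum_jT_{ij}^2x_j^2\Big)^{p/2}.\tag{7}$$

For every $\theta>0$ and every set $J$ of at least $K$ columns,

$$\frac1{|J|}\sum_{j\in J}\ \sum_{i:\,|T_{ij}|^p>\theta}|T_{ij}|^p\ \ge\ D^{-p}-(M\theta/K)^{1-p/2}.\tag{8}$$

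*Proof.* Give the coordinates of $\mathbf x$ independent random signs. Then (5) and Jensen's inequality give (7).

Apply (7) to the indicator of $K$ columns. By subadditivity of $y^{p/2}$, the entries with $|T_{ij}|^p>\theta$ contribute at most the sum of their absolute $p$th powers. The squares of the other entries sum to at most $K\theta^{2/p-1}$. By Hölder's inequality these entries contribute at most $K(M\theta/K)^{1-p/2}$. Averaging over the $K$-subsets of $J$ gives (8). ∎

The last lemma suppresses small matrix entries by superposing many test signals.

**Lemma 3:** Let $\mathbf T=\mathbf T'+\mathbf T''$ satisfy (5) with $p=1$, and let every column of $\mathbf T''$ have squared $\ell_2$ norm at most $\vartheta$. Let $1\le k\le K$ and $h\ge1$ be real. Suppose a random vector $\mathbf z$ always has at most $k$ nonzero entries and $\|\mathbf z\|_1\le Z$. If $\Pr(z_j\ne0)\le k/(hM)$ for every $j$, then

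$$\Big(\frac1D-\frac1h\Big)\mathbb E\|\mathbf z\|_1\le\mathbb E\|\mathbf T'\mathbf z\|_1+Z\sqrt{2kM\vartheta/K}.\tag{9}$$

*Proof.* Put $R=\lfloor K/k\rfloor\ge K/(2k)$. Let $\mathbf x$ be the sum of $R$ independent copies of $\mathbf z$ with independent random signs. It is $K$-sparse.

Fix a copy and a coordinate. Some other copy is nonzero there with probability at most $Rk/(hM)\le1/h$. Hence $\mathbb E\|\mathbf x\|_1\ge(1-1/h)R\,\mathbb E\|\mathbf z\|_1$. Moreover,

$$\mathbb E\|\mathbf T'\mathbf x\|_1\le R\,\mathbb E\|\mathbf T'\mathbf z\|_1,\qquad \mathbb E\|\mathbf T''\mathbf x\|_1\le\sqrt{MR\,\mathbb E\|\mathbf T''\mathbf z\|_2^2}\le Z\sqrt{MR\vartheta}.$$

Insert these estimates in (5) and divide by $R$. ∎

### 3.2 Lower Bounds on Column Weight and on Ternary Matrices

**Theorem 1:** Let a Toeplitz matrix satisfy $\mathrm{RIP}_p(K,D)$ with $1\le p<\infty$, and suppose

$$N\ge40D(4+\log_2D)\,M.\tag{10}$$

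Then its largest column weight satisfies $d>K/(140D)$. If the matrix is ternary and $p<2$, then also

$$M>\frac{K^2}{140\,D^{(2+p)/(2-p)}}.\tag{11}$$

*Proof.* Put $h=\lfloor18.5D\rfloor+1\le20D$, $\ell=hM$ and $b=\lfloor\log_2D\rfloor$. By (10), $N\ge(2b+8)\ell$.

The first step is to find an interval on which $t$ is not much smaller than on its neighbors. For $1\le r\le2b+7$, let $a_r$ be the $\ell_p$ norm of $t$ on $J_r=[-r\ell,-(r-1)\ell)$. This interval is tiled by $h$ columns, so $h^{1/p}/D\le a_r\le h^{1/p}$.

Choose $r$ maximizing $a_r2^{-|r-b-3|}$. Comparison with the index $b+3$ gives $2^{|r-b-3|}\le D$, so $3\le r\le2b+3$. Maximality also gives $a_{r'}\le2^{|r-r'|}a_r$ for all $r'$.

Take the window (3) with $u_0=-(r+1)\ell$, and put $\tau=2u_0$. Its support lies in $\tau+[(r-2)\ell,(r+4)\ell]$, so Lemma 1 applies. The windows $\psi$ and $\varphi_\sigma$ are all supported in $J_{r-2}\cup\dots\cup J_{r+4}$. Their test signals are therefore $7hd$-sparse.

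Since $\psi=1$ on $J_r$ and $|\varphi_\sigma|\le1/\ell$,

$$\|\mathbf x[\psi]\|_p\ge a_r,\qquad\|\mathbf x[\varphi_\sigma]\|_p\le\frac{4+2+1+2+4+8+16}{\ell}\,a_r=\frac{37a_r}\ell.$$

If $K\ge7hd$, then (5) and (6) give $a_r/D\le18.5a_r/h$. This contradicts the choice of $h$. Hence $K<7hd\le140Dd$.

For a ternary matrix scaled as in (5), every entry has $|T_{ij}|^p\le1/d$. The left side of (8) then vanishes for $\theta=1/d$. This gives $M\ge KdD^{-2p/(2-p)}$, and (11) follows. ∎

### 3.3 Lower Bounds for Arbitrary Real Entries

A real generator may be dense, with values on many scales. For $p=1$, the following proof shows that a matrix with too few rows would need more scales than its column norms allow.

**Theorem 2:** For every $D\ge1$ there is $c_D>0$ such that every real Toeplitz matrix satisfying $\mathrm{RIP}_1(K,D)$ has

$$M\ge c_D\min\{N,\ K^{1+1/\lfloor D\rfloor}\}.\tag{12}$$

In particular, the exponent is 2 for all $D<2$.

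*Proof.* Put $r=\lfloor D\rfloor$ and $\gamma=1/D-1/(r+1)\in(0,1)$. Choose a positive integer $h$ and then $\eta>0$ so that

$$17(r+1)/h+16(r+1)\sqrt{8h\eta}<\gamma.\tag{13}$$

Suppose, for a contradiction, that $N\ge(2r+4)hM$ and $M^r\le\eta^rK^{r+1}/(4h)$. Put $\ell=hM$ and $\theta=\eta K/M<1$. Then $4h\theta^{-r}\le K$.

Split $t=t_0+\dots+t_r$. For $s<r$, the part $t_s$ keeps the values with $\theta^{s+1}<|t|\le\theta^s$. The part $t_r$ keeps those with $|t|\le\theta^r$. Let $\mathbf T_s$ be the Toeplitz matrix of $t_s$.

For $1\le a\le r+1$, define

$$\Lambda_a(u)=\max\Big\{0,1-\frac{|u+2a\ell|}\ell\Big\},\qquad\pi_a(j)=\frac{\Lambda_a(-j)}\ell,\qquad w_s(a)=\sum_j\pi_a(j)\|\mathbf T_s\mathbf e_j\|_1,$$

where $\mathbf e_j$ is a coordinate vector. The functions $\Lambda_a$ have disjoint supports. Each $\pi_a$ is a probability distribution on the columns $0<j<(2r+3)\ell$.

Since $\sum_sw_s(a)\le1$, every $a$ has an index $s$ with $w_s(a)\le1/(r+1)$. There are two situations.

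**Situation 1:** Some $a$ has $w_0(a)\le1/(r+1)$.

Apply Lemma 3 to $\mathbf z=\mathbf e_j$ with $j\sim\pi_a$, taking $k=Z=1$, $\mathbf T'=\mathbf T_0$ and $\vartheta=\theta$. It gives $\gamma\le1/h+\sqrt{2\eta}$, contrary to (13).

**Situation 2:** Every $a$ has $w_0(a)>1/(r+1)$.

By the pigeonhole principle, there are $a\ne b$ and $1\le s\le r$ with $w_s(a),w_s(b)\le1/(r+1)$. Let $g=t_0+\dots+t_{s-1}$, with Toeplitz matrix $\mathbf G$. Choose $\tau$ uniformly among the $4\ell$ integers in $-2(a+b)\ell+[-2\ell,2\ell)$, and put

$$\psi(u)=\Lambda_a(u)\Lambda_b(\tau-u)-\Lambda_b(u)\Lambda_a(\tau-u).$$

This window satisfies $\psi(\tau-u)=-\psi(u)$ and is supported in $\tau+(0,(2r+3)\ell)$, so Lemma 1 applies. Let $\mathbf z=\mathbf x[\psi]$, where all test signals are now formed from $g$.

The supports of $\Lambda_a$ and $\Lambda_b$ are covered by $4h$ columns. On them, $g$ has $\ell_1$ norm at most $Z=4h$ and at most $k=4h\theta^{-s}\le K$ nonzero values. A coordinate $z_j$ is nonzero only if $j+\tau$ is one of these positions. Thus $\Pr(z_j\ne0)\le k/(4\ell)$, and $\mathbf z$ meets the conditions of Lemma 3.

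Three estimates are needed. First, put $S_a=\sum_u\Lambda_a(u)|g(u)|$, and define $S_b$ likewise. The two terms of $\psi$ have disjoint supports, so summation over $\tau$ gives

$$\mathbb E|z_j|=\tfrac14\big(S_a\pi_b(j)+S_b\pi_a(j)\big).$$

Consequently,

$$\mathbb E\|\mathbf z\|_1=\frac{S_a+S_b}4,\qquad\mathbb E\|\mathbf T_s\mathbf z\|_1\le\frac{\mathbb E\|\mathbf z\|_1}{r+1}.\tag{14}$$

Second, $\Lambda_a(u-i)\le\Lambda_a(u)+1/h$ for $0\le i<M$. The positions $u$ at which some $\Lambda_a(u-i)$ is nonzero are covered by $2h+1$ columns. Hence

$$\ell w_0(a)=\sum_u|t_0(u)|\sum_{i=0}^{M-1}\Lambda_a(u-i)\le M(S_a+3).$$

By (13), $h>6(r+1)$, so $S_a\ge h/(r+1)-3\ge h/(2(r+1))$. The same holds for $S_b$, and therefore

$$\mathbb E\|\mathbf z\|_1\ge\frac h{4(r+1)}.\tag{15}$$

Third, each of the two products in $\psi$ has first differences of modulus at most $2/\ell$, supported on $2\ell$ consecutive integers. Thus $\|\mathbf x[\varphi_\sigma]\|_1\le2\cdot(2/\ell)\cdot2h=8/M$. The columns of $\mathbf G$ have $\ell_1$ norm at most 1, so Lemma 1 gives

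$$\|\mathbf{Gz}\|_1\le4.\tag{16}$$

Apply Lemma 3 with $\mathbf T'=\mathbf G+\mathbf T_s$ and $\vartheta=\theta^{s+1}$. Here $2kM\vartheta/K=8h\eta$. By (14) and (16),

$$(\gamma-1/h)\,\mathbb E\|\mathbf z\|_1\le4+4h\sqrt{8h\eta}.$$

With (15), this gives $\gamma\le1/h+16(r+1)/h+16(r+1)\sqrt{8h\eta}$, again contrary to (13). ∎

At small distortion, another argument covers every $p<2$ and also arbitrary row sets. It is a weighted form of the folklore obstruction $|\Gamma+\Gamma|\le|\Gamma|(|\Gamma|+1)/2$ to lossless expansion in abelian Cayley graphs.

**Theorem 3:** Let $1\le p<2$ and $D^p<2-2^{p/2-1}$. There are $c,C>0$, depending only on $p$ and $D$, such that the following hold for real matrices satisfying $\mathrm{RIP}_p(K,D)$.

(a) A Toeplitz matrix has $M\ge c\min\{N,K^2\}$.

(b) A partial circulant matrix with $K\ge C\sqrt N$ has $M\ge cN$.

*Proof.* Put $\kappa=1-2^{p/2-1}\in(0,1)$. Choose a positive integer $h$ and $\eta>0$ with

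$$(1+\kappa)D^{-p}>1+\eta^{1-p/2}+3/h.\tag{17}$$

In (a), put $\ell=hM$, $J=[0,\ell)$ and $U=[M-\ell,0]$. In (b), read indices modulo $N$, and put $\ell=N$ and $J=U=\mathbb Z_N$. It suffices to show that $N\ge hM$ and $\ell\le\eta K^2$ cannot both hold. Suppose they do.

Keep only the columns $J$. Each diagonal $u\in U$ meets every row exactly once. The other diagonals that occur have $\sum|t(u)|^p\le2$, and in (b) there are none.

Put $\theta=\eta K/M$. Let $g$ keep the values $t(u)$ with $u\in U$ and $|t(u)|^p>\theta$, and let $S=\|g\|_p^p$. The column norms give $MS\le\ell$. So $g$ has at most $S/\theta\le\ell/(\eta K)\le K$ nonzero values. By (8), $M(S+2)/\ell\ge D^{-p}-\eta^{1-p/2}$, and hence

$$\frac{M(S-1)}\ell\ge D^{-p}-\eta^{1-p/2}-\frac3h>0.\tag{18}$$

For each shift $\tau$, define the $K$-sparse vector $x^\tau_j=g(j+\tau)$, $j\in J$. Then

$$\sum_\tau\|\mathbf x^\tau\|_p^p=\ell S,\qquad\sum_{\tau,i,j}|T_{ij}x_j^\tau|^p\le\ell S.$$

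For fixed $\tau$ and row $i$, call $j$ *paired* if $u=j+\tau$ and $u'=i-j$ are distinct points of the support of $g$. Its partner $j'=i-u\in J$ exchanges $u$ and $u'$. Both terms have modulus $|g(u)g(u')|$.

Paired triples $(\tau,i,j)$ correspond bijectively to triples $(i,u,u')$ with $u\ne u'$ in the support of $g$. The absolute $p$th powers of their terms sum to

$$M\Big(S^2-\sum_u|g(u)|^{2p}\Big)\ge MS(S-1).$$

Sum (7) over $\tau$ and use subadditivity, keeping each pair together. Since $(2y^2)^{p/2}=(1-\kappa)\,2|y|^p$,

$$D^{-p}\ell S\le\ell S-\kappa MS(S-1).$$

Dividing by $\ell S$ and inserting (18) contradicts (17). ∎

## 4 Performance Analysis and Sharpness

### 4.1 Matrices That Attain the Bounds

**Theorem 4:** Let $D>1$ and $2\le K\le N$, and put $\nu=\max\{3,1+\lceil\log N/\log K\rceil\}$. There is an explicit binary Toeplitz matrix with $N$ columns, $O_D(\nu^2K^2)$ rows and column weights $O_D(\nu K)$ that satisfies $\mathrm{RIP}_p(K,D)$ for all $1\le p\le2$.

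*Proof.* Put $\lambda=6\nu$, and let $q$ be the least prime with $q\ge\lambda K(D+1)/(D-1)$. Bertrand's postulate gives $q=O_D(\nu K)$. The matrix $\mathbf T_{q,\nu}$ has at least $q^{\nu-1}\ge N$ columns. Let $\mathbf T$ consist of the first $N$.

Each cell $[qv,qv+q)$ contains one point of $\Gamma$. A window meets at most $q+1$ cells and contains at least $q-1$, so column weights lie in $[q-1,q+1]$.

Consider two windows at distance $\Delta>0$. A row in which both equal 1 corresponds to a point $qv+y(v)$ of the earlier window with

$$qv+y(v)+\Delta=q(v+\sigma)+y(v+\sigma).$$

Here $\sigma\in\{\lfloor\Delta/q\rfloor,\lfloor\Delta/q\rfloor+1\}$ and $\sigma>0$. Fix $\sigma$. As $v$ runs over at most $q+1$ consecutive values, the pair $(b,b')=(\lfloor v/q\rfloor,\lfloor(v+\sigma)/q\rfloor)$ takes at most three values. For each pair, $v\bmod q$ is a root of

$$F_{b'}(X+\sigma)-F_b(X)-\Delta.$$

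This polynomial has degree at most $\nu-1$, and its coefficient of $X^{\nu-1}$ is $\nu\sigma$. It is therefore nonzero if $q\nmid\sigma$. If $q\mid\sigma$, then $b'\ne b$ and $F_{b'}-F_b$ is nonconstant, so it is again nonzero. Hence two columns overlap in at most $6(\nu-1)\le\lambda$ rows.

Let $\mathbf x$ be $K$-sparse, and let $n_i$ count the columns of its support that meet row $i$. For a lower bound, keep only the rows with $n_i=1$. For an upper bound, use $|(\mathbf{Tx})_i|^p\le n_i\sum_jT_{ij}|x_j|^p$, valid for $p\le2$. These give

$$(q-\lambda K)\|\mathbf x\|_p^p\le\|\mathbf{Tx}\|_p^p\le(q+\lambda K)\|\mathbf x\|_p^p.$$

The ratio of the two constants is at most $D\le D^p$. ∎

The identity matrix is also Toeplitz. Thus, for fixed $1\le p<2$ and $D>1$, and $N\le K^{O(1)}$, the least number of rows of a ternary Toeplitz $\mathrm{RIP}_p(K,D)$ matrix is $\Theta(\min\{N,K^2\})$.

The threshold $\sqrt N$ in Theorem 3(b) is also sharp for $p=1$. The passage from expansion to the RIP in the next proof is due to [3].

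**Theorem 5:** For $D>1$ there is $c>0$ such that, for large $N$ and $K\le c\sqrt N$, some binary partial circulant matrix with $O_D(\sqrt N\log N)$ rows satisfies $\mathrm{RIP}_1(K,D)$.

*Proof.* By [15], the interval $[0,N/2)$ contains a set $\Gamma$ of $H=\Omega(\sqrt N)$ integers whose nonzero differences are distinct. Two different translates of $\Gamma$ in $\mathbb Z_N$ then share at most one point.

Choose $0<\varepsilon<1/10$ with $(1+\varepsilon)/(1-5\varepsilon)\le D$, and let $K\le\varepsilon H$. Every set $X$ with $|X|\le K$ has $|X+\Gamma|\ge(1-\varepsilon)H|X|$.

Use the indicator of $\Gamma$ as generator. Put each row into a set $I$ independently with probability $\rho=12\ln N/(\varepsilon^2H)$. By Chernoff's bound, the inequality

$$|(X+\Gamma)\cap I|\ge(1-\varepsilon)^2\rho H|X|\tag{19}$$

fails with probability at most $N^{-3|X|}$. A given column has weight above $(1+\varepsilon)\rho H$ with probability at most $N^{-4}$. By a union bound and Markov's inequality, some $I$ with $|I|\le2\rho N$ avoids all these events.

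Integrating (19) over the level sets of $|\mathbf x|$, for $K$-sparse $\mathbf x$, gives $\sum_i\max_jT_{ij}|x_j|\ge(1-\varepsilon)^2\rho H\|\mathbf x\|_1$. Also $|(\mathbf{Tx})_i|\ge2\max_jT_{ij}|x_j|-\sum_jT_{ij}|x_j|$. Therefore

$$(1-5\varepsilon)\rho H\|\mathbf x\|_1\le\|\mathbf{Tx}\|_1\le(1+\varepsilon)\rho H\|\mathbf x\|_1.\qquad∎$$

At $K=\lfloor c\sqrt N\rfloor$, a ternary convolution therefore needs $\Omega(N)$ consecutive samples for the $\ell_1$ RIP, while $O(K\log N)$ scattered samples suffice. The $\ell_2$ bound of [5] is the same for every row set.

Table 1 compares the bounds for fixed $p$ and $D>1$, with $K^3\le N\le K^{O(1)}$. Column weights refer to matrices satisfying (10), and tildes hide logarithmic factors.

**Table 1.** Rows and column weight for $\mathrm{RIP}_p(K,D)$

| Matrix type | Range | Rows | Column weight |
|---|---|---|---|
| Unstructured [3, 4] | $1\le p<2$ | $\tilde\Theta(K^p)$ | $\tilde O(K^{p-1})$ |
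| Ternary Toeplitz | $1\le p<2$ | $\Theta(K^2)$ | $\Theta(K)$ |
| Real Toeplitz | $1<p<2$, $D^p<2-2^{p/2-1}$ | $\Theta(K^2)$ | $\Theta(K)$ |
| Real Toeplitz | $p=1$, $D<2$ | $\Theta(K^2)$ | $\Theta(K)$ |
| Real Toeplitz | $p=1$, $D\ge2$ | $\Omega(K^{1+1/\lfloor D\rfloor})$, $O(K^2)$ | $\Theta(K)$ |

The bounds for $p=1$ constrain every reconstruction algorithm, by an observation in [4]. Suppose the columns have $\ell_1$ norm at most 1. Suppose also that a decoder recovers every $K$-sparse $\mathbf x$ from $\mathbf{Tx}+\mathbf w$ with $\ell_1$ error at most $D\|\mathbf w\|_1$, for all $\mathbf w$. The decoder maps $0$ to $0$, so the choice $\mathbf w=-\mathbf{Tx}$ gives (5).

### 4.2 The Block Matrices of Yue, Luo and Li

**Theorem 6:** Suppose the matrix (1) satisfies $\mathrm{RIP}_p(K,D)$ with $1\le p<\infty$, and put $k=\min\{K,L\}$. Then $k<14DW$. If $p=2$, then also

$$D^2\ge1+\frac{k-1}W.\tag{20}$$

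*Proof.* Put $\ell=\lfloor DW\rfloor+1\le2DW$ and suppose $k\ge7\ell$. Take (3) with $u_0=-3\ell$ and $\tau=-6\ell$, so that $\psi$ is supported in $[\tau,\tau+L-W]$. Let block $j$ of $\mathbf x[\varphi]$ be $\varphi(j+\tau)\mathbf P^{\omega(j+\tau)}\mathbf e_0$. Block $i$ of $\mathbf{\Phi x}[\varphi]$ is then

$$\sum_u\varphi(u)\,\mathbf A\mathbf P^{\omega(u)+\omega(i+\tau-u)}\mathbf e_0.$$

The vector multiplying $\varphi(u)$ is invariant under $u\mapsto i+\tau-u$. So the proof of Lemma 1 applies block by block, with $W$ in place of $M$.

All these signals are $6\ell$-sparse, with $\|\mathbf x[\psi]\|_p\ge(2\ell)^{1/p}$ and $\|\mathbf x[\varphi_\sigma]\|_p=(4\ell)^{1/p}/\ell$. Now (5) and (6) give $\ell\le DW$, a contradiction.

For $p=2$, put $Q(\mathbf y)=\frac1n\sum_{a=0}^{n-1}\|\mathbf{AP}^a\mathbf y\|_2^2$. Placing $\mathbf P^a\mathbf y$ in one block and averaging (5) over $a$ gives $WQ(\mathbf y)\ge D^{-2}\|\mathbf y\|_2^2$ for $K$-sparse $\mathbf y$.

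Next, take the signal whose block $j$ is $\mathbf P^{a-\omega(-j)}\mathbf e_0$ for $j<k$, and zero otherwise. Block $i$ of its image is $\mathbf{AP}^a\mathbf y_i$, where

$$\mathbf y_i=\sum_{j<k}\mathbf P^{\omega(i-j)-\omega(-j)}\mathbf e_0.$$

Each $\mathbf y_i$ is $k$-sparse with $\|\mathbf y_i\|_2^2\ge k$, and $\mathbf y_0=k\mathbf e_0$. Averaging the upper bound of (5) over $a$ gives

$$k\ge\sum_iQ(\mathbf y_i)\ge\frac{k^2+(W-1)k}{D^2W},$$

which is (20). ∎

In terms of the usual $\ell_2$ constant, (20) says that $\delta_K\ge(k-1)/(2W+k-1)$. For the $8\times8$ array in Section 4 of [1], it gives $\delta_8\ge7/23$, whatever the inner block and the shifts.

Lemma 5 of [1] asserts the RIP up to order proportional to $\sqrt{H/\ln(NW)}$, with constants depending only on $\delta_K$. This cannot hold for every prescribed $\delta_K$. For fixed $W$ and $K,L\ge2$, the bound $\delta_K\ge1/(2W+1)$ persists however large $H$ becomes.

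## 5 Conclusion

For fixed $1\le p<2$ and fixed distortion greater than 1, ternary Toeplitz matrices need $\Omega(\min\{N,K^2\})$ rows. An explicit binary matrix attains this bound for polynomial signal lengths, so in these norms a pairwise overlap analysis of Gerschgorin type is already optimal. The same lower bound holds for real entries at small distortion.

The quadratic bound has not been proved for arbitrary real entries at large distortion. In that range Theorem 2 gives the exponent $1+1/\lfloor D\rfloor$ for $p=1$, and the exact exponent remains open. The lower bounds concern the RIP and noise amplification, and make no claim about noiseless recovery.
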